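# Causal Continuous Online Learning and the Cost of the Horizon in Online Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous online learning (COL) gives a condition under which online imitation learning converges. If the strong convexity $\alpha$ of the losses exceeds their sensitivity $\beta$ to the learner's policy, the equilibrium is unique and the dynamic regret does not grow with the horizon $T$. For time-indexed policies one might hope to drop this condition, because the equilibrium is always unique and forward training finds it in $T$ rounds.

We show that nearly this many rounds are necessary as soon as $\beta>\alpha$. Even with exact feedback, every randomized learner can be made to suffer constant regret per round for $T/\log\cdots\log T$ rounds, with any fixed number of logarithms. The minimax dynamic regret over $N$ rounds is $1+(1-\alpha/\beta)_+^2\min\{N,T\}$, up to a constant factor in that range and up to $2^{O(\log^*T)}$ always. For fixed $\beta>\alpha$ and sampled feedback, reaching a small error $\varepsilon$ takes $T/\varepsilon$ episodes, up to the latter factor.

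## 1 Introduction

Online imitation learning (IL) [1] trains a policy on the states that the policy itself visits. Lee et al. [2] (see also [3]) model this feedback loop as a COL problem and measure performance by dynamic regret. Under the condition $\alpha>\beta$, they prove that exactly one policy is optimal on its own distribution. They also bound the dynamic regret by $O(1)$ with exact feedback and by $O(\sqrt N)$ with samples.

For general policy classes, some such condition is needed. Achieving sublinear dynamic regret is PPAD-hard [2, 4]. Anagnostides et al. [5] prove PPAD-hardness and exponential query lower bounds for the associated equilibrium problem even when $\beta/\alpha$ is close to one, complementing the algorithms of Diakonikolas [6].

These results leave out a standard class of problems. If the policy has separate parameters for each time step, the loss at step $t$ is affected only by parameters up to step $t$. Forward training [7] then finds the equilibrium one step at a time, whatever the value of $\beta$, so neither kind of hardness can hold. The need for $T$ consecutive rounds was a main motivation for DAgger [1], whose guarantee concerns static regret. Can bounded sensitivity be combined with this structure to obtain small *dynamic* regret much sooner than forward training does?

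The goal of this paper is to show that it cannot. Our first result is a nearly linear lower bound on the number of rounds, for every $\beta>\alpha$. We know of no published lower bound for time-indexed problems of bounded sensitivity. We also show that a bounded-degree dependency graph always admits a polynomial speedup, so the hard instance must be of a different kind. We then give a nearly matching algorithm and apply these results to online IL.

## 2 Causal Continuous Online Learning

We recall the setup of [2]. In round $n$ the learner plays $x^n\in\mathcal X$, and an unknown bifunction determines the loss $l_n=f_{x^n}(\cdot)$. The dynamic regret is
$$
\mathrm{Regret}^d_N=\sum_{n=1}^N\mathrm{gap}(x^n),\qquad \mathrm{gap}(x)=f_x(x)-\min_{y\in\mathcal X}f_x(y).
$$
The problem is *$(\alpha,\beta)$-regular* if every $f_x(\cdot)$ is $\alpha$-strongly convex and every map $x\mapsto\nabla f_x(y)$ is $\beta$-Lipschitz. Until Section 5, the learner observes the whole function $l_n$.

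Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_T$ be a product of compact convex sets. We write $|\cdot|$ for the Euclidean norm and equip $\mathcal X$ with the norm $\|x\|^2=\frac1T\sum_t|x_t|^2$ and its inner product. The factor $1/T$ does not affect $\beta/\alpha$.

**Definition 1.** A COL problem is *causal* if
$$
f_x(y)=\frac1T\sum_{t=1}^T\varphi_t(y_t;x),
$$
where $\varphi_t(\cdot\,;x)$ depends only on $x_1,\dots,x_{t-1}$.

A causal problem with $\alpha>0$ has exactly one equilibrium, given recursively by $x_t^\star=\arg\min\varphi_t(\cdot\,;x^\star)$.

We normalize to $\alpha=1$ and $|\nabla\varphi_t|\le2$. For general $\alpha$ and gradient bound $G$, all gaps are multiplied by $G^2/(4\alpha)$. By strong convexity, each $\mathcal X_t$ has diameter at most $4$ and every gap is at most $2$.

Let $\mathcal R(N,T,\beta)$ be the minimax expected dynamic regret over these causal $(1,\beta)$-regular problems, for the worst choice of $\mathcal X$ in any dimension. Finally, set
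$$
\tau=(1-\alpha/\beta)_+,\qquad T_0=T,\qquad T_{r+1}=\lceil\log_2(T_r+1)\rceil .
$$
Thus $T_R$ is an $R$-fold logarithm of $T$, and $T_R\le2$ for some $R=\log^*T+O(1)$.

## 3 Hardness of Causal Continuous Online Learning

We first ask how many rounds it takes to find a single decision with a small gap.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\beta>1$, let $R\ge1$ be an integer, and put*
$$
n=\Big\lfloor\frac{T}{C\,T_R^2}\Big\rfloor,\qquad \varepsilon_0=C^{-R}\tau^2 .
$$
*If $n\ge CR/\tau$, there is a random causal $(1,\beta)$-regular problem on which every randomized learner satisfies*
$$
\Pr\big[\mathrm{gap}(x^r)\ge\varepsilon_0\ \text{ for all } r\le n+1\big]\ge\tfrac12 .
$$
*Each $\mathcal X_t$ is a unit ball of dimension $2^{O(R)}\mathrm{poly}(T)$, and $f_x(y)=\frac12\|y-\theta(x)\|^2$ for a map $\theta:\mathcal X\to\mathcal X$.*

In other words, for fixed $\beta>1$ and fixed $R$, the gap stays above a constant for $\Omega(T/T_R^2)$ rounds. Taking $R=\log^*T+O(1)$, it stays above $2^{-O(\log^*T)}$ for $\Omega(T)$ rounds.

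The difficulty is that the gap is an *average* over time steps. A chain in which each step depends on the previous one can be cut every $1/\varepsilon$ steps, and the pieces solved in parallel. Valiant's depth reduction [8] extends this shortcut to any fixed pattern of influences.

**Proposition 1.** *Suppose known weights $A_{ts}\ge0$, of total at most $aT$, satisfy*
$$
|\nabla\varphi_t(v;x)-\nabla\varphi_t(v;\tilde x)|^2\le\sum_{s<t}A_{ts}|x_s-\tilde x_s|^2 .
$$
*Then for $T\ge2$ and $\varepsilon\le8a$, a decision with gap at most $\varepsilon$ can be found in $O(T^{1-\varepsilon/(8a)})$ rounds.*

*Proof.* Write each $t-1$ with $m=\lceil\log_2T\rceil$ bits, and classify pairs $s<t$ by their most significant differing bit. Let $j=\lfloor\varepsilon m/(8a)\rfloor$. The $j$ lightest classes have total weight at most $aTj/m$. Deleting those $j$ bits assigns each step a rank in $[0,2^{m-j})$, and rank increases along every pair outside the light classes.

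After round $r$, replace each component of rank $r-1$ by the minimizer of its observed loss. After $2^{m-j}$ rounds, $x_t$ minimizes a loss whose query point differs from the final one, before time $t$, only along light pairs. By strong convexity, step $t$ is suboptimal by at most $\frac12\cdot4^2\sum_{s:(s,t)\text{ light}}A_{ts}$. The average over $t$ is at most $8aj/m\le\varepsilon$. ∎

Sparse graphs whose depth survives many deletions are known [9, 10], and they are the standard tool for forcing sequential computation [11]. Proposition 1 shows that such graphs alone cannot give Theorem 1.

Our construction is a counter that is hard to reset. Each part of the horizon looks back over windows of *every* length and advances past any level that fills half of some window. The Hardy–Littlewood maximal inequality [12] bounds the sensitivity of this rule by a constant, although it involves $\log T$ scales. The remaining obstacle is to choose such a level in a Lipschitz way. For this we adapt the heavy-path recursion for the interior point problem in differential privacy [13, 14], and finish the search on a small graph from [10].

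The counting argument over windows follows [9]. Hiding the levels in random orthogonal directions is standard in oracle complexity [15]. The proof is in Appendix A.

## 4 Dynamic Regret by Regularization

We now present a nearly matching algorithm. It runs forward training while regularizing the steps that have not yet been reached. The regularization is of the anchored type studied in [16, 6]. For $1\le\beta\le2$, start from any $x^1$ and set
$$
x_t^{n+1}=\arg\min_{v\in\mathcal X_t}\Big\{\varphi_t(v;x^n)+\frac{\lambda_n}{2}\mathbf 1[t>n]\,|v-x_t^1|^2\Big\},
\qquad \lambda_n=2\beta\Big(\tau+\frac1n\Big). \tag{1}
$$

**Theorem 2.** *For all $N,T,\beta$, we have $\mathcal R(N,T,\beta)=O(1+\tau^2\min\{N,T\})$.*

The proof is in Appendix B. Combining the two theorems gives the minimax rate.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for every $R\ge1$,*
$$
\mathcal R(N,T,\beta)\ge c^R\big(1+\tau^2\min\{N,\,T/T_R^2\}\big).
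$$
*Hence Theorem 2 is tight up to a constant when $N\le T/T_R$ for a fixed $R$, and up to $2^{O(\log^*T)}$ for all $N$.*

*Proof.* The constant maps $\theta\equiv\pm(u,\dots,u)$, with $|u|=1$ and a random sign, force an expected gap of at least $1/2$ in the first round. This suffices if $\tau=0$. It also suffices if $n<CR/\tau$, since then $\tau^2T/T_R^2=O(R)$. Otherwise Theorem 1 gives expected regret at least $\frac12\varepsilon_0\min\{N,n+1\}$.

For the first tightness claim, apply the bound with $R+1$ and use $T_{R+1}^2=O(T_R)$. For the second, take $R=\log^*T+O(1)$. ∎

## 5 Application to Online Imitation Learning

In online IL the per-round loss is $l_n(\pi)=\mathbb E_{s\sim d^{\pi_n}}[c(s,\pi;\pi^\star)]$, where $d^\pi=\frac1T\sum_td_t^\pi$ and $\pi^\star$ is the expert. Suppose the policy uses the parameter $x_t$ at time $t$. Then $d^\pi_t$ depends only on $x_1,\dots,x_{t-1}$, so the COL problem is causal.

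The problems of Theorem 1 arise in this way. Let the state be the list of earlier actions, and let the expert play $\theta_t$ of that list. Let the learner's policies be open-loop sequences $x\in\mathcal X$, and let $c$ be half the squared distance between the two actions. The dynamics are deterministic and known, and the expert's labels on one episode determine $l_n$ exactly. As in [2], each episode executes the learner's policy, and the expert only supplies labels.

The uniqueness result of [2, Proposition 2] therefore extends to every $\beta$ for time-indexed policies, but the regret bounds of [2, Section 5] do not. **For any fixed $\beta>\alpha$, no algorithm has dynamic regret $o(N)$ uniformly in $T$.**

We next consider sampled feedback. After each episode the learner sees, for each $t$, a freshly sampled loss. Its gradient at every point is unbiased for $\nabla\varphi_t(\cdot\,;x^n)$ and has second moment at most $4$.

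**Proposition 2.** *With sampled feedback, $T\lceil8/\varepsilon\rceil$ episodes suffice to output a policy with expected gap at most $\varepsilon$. Under the hypotheses of Theorem 1, and for $\varepsilon\le\varepsilon_0/8$, more than $n\varepsilon_0/(32\varepsilon)$ episodes are necessary.*

*Proof.* For a $1$-strongly convex objective, projected stochastic gradient descent with weighted averaging has expected error at most $2\cdot4/(m+1)$ after $m$ such samples [17]. Forward training with $m=\lceil8/\varepsilon\rceil$ episodes per step gives the upper bound.

For the lower bound, let $\nu^2=8\varepsilon/\varepsilon_0$ and shrink each $\mathcal X_t$ to radius $\nu$. Put a coin $\zeta\sim\mathrm{Bernoulli}(\nu^2)$ in the initial state, and let the expert play $\zeta\,\theta_t(x/\nu)/\nu$. This action has mean $\nu\theta_t(x/\nu)$ and second moment at most $1$. So the feedback is admissible, $\beta$ is unchanged, and all gaps are multiplied by $\nu^2$.

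Episodes with $\zeta=0$ reveal nothing. A learner with exact feedback can therefore simulate the sampled learner by tossing the coins itself, playing $x/\nu$ whenever $\zeta=1$, and finally playing the rescaled output. In at most $n/(4\nu^2)$ episodes, more than $n$ coins equal $1$ with probability at most $1/4$. By Theorem 1, the output has expected gap at least $\nu^2\varepsilon_0/4=2\varepsilon$. ∎

Thus, for fixed $\beta>\alpha$ and small $\varepsilon$, forward training also uses the optimal number of episodes, up to $2^{O(\log^*T)}$.

## 6 Conclusion

We studied whether the structure of time-indexed policies can replace the condition $\alpha>\beta$ in COL. It guarantees a unique equilibrium that can be found efficiently. However, any fixed excess of $\beta$ over $\alpha$ makes the number of rounds, and the long-run dynamic regret, nearly linear in the horizon.

Several questions remain. We have not removed the factor $2^{O(\log^*T)}$ when $N$ is close to or larger than $T$. Our instances use a polynomial number of parameters per step, and the rate with a fixed number is open. Finally, the noise in Proposition 2 has bounded second moment but is not uniformly bounded as $\varepsilon\to0$.

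## Appendix A: Proof of Theorem 1

Write $\mathrm{clip}(z)=\min\{1,\max\{0,z\}\}$. For a vector $q$, the symbols $q_I$ and $q_{\ge i}$ denote restrictions to the indicated indices. We use two published results.

**Fact 1** (Hardy and Littlewood [12]). *For $\xi_1,\dots,\xi_M\ge0$, let $\xi_g^*=\max_{s<g}\frac1{g-s}\sum_{j=s}^{g-1}\xi_j$, with $\xi^*_1=0$. Then $\sum_g(\xi_g^*)^2\le4\sum_g\xi_g^2$.*

**Fact 2** (Schnitger [10]). *For each fixed $\omega\in(0,1)$, there are acyclic digraphs $H_m$ of bounded degree with $O(m2^m)$ vertices from which $\Omega(m2^m)$ edges must be removed to reduce the depth to $2^{\omega m}$.*

Taking $\omega=2/3$ gives absolute constants $\Delta$ and $\kappa>0$ with the following property. For each $h\ge1$ there is an acyclic digraph $H$ with $B=O(h^2)$ vertices and degrees at most $\Delta$, in which deleting at most $\kappa B$ vertices always leaves a path with $h+1$ vertices. We fix this graph for $h=T_R$.

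### A.1 Two Lipschitz selection rules

The first rule keeps the part of a nonnegative vector that has the highest indices:
$$
\mathrm{Top}(q)_i=\tfrac14\,\mathrm{clip}(q_i)\,\mathrm{clip}(2-|q_{>i}|).
$$

**Lemma 1.** *$\mathrm{Top}$ is $1$-Lipschitz, does not enlarge supports, and satisfies $|\mathrm{Top}(q)|\le\sqrt5/4$. If $|q_{\ge i}|\ge1$, then $|\mathrm{Top}(q)_{\ge i}|\ge1/4$.*

*Proof.* Write $a_i=\mathrm{clip}(q_i)$ and $w_i=\mathrm{clip}(2-|q_{>i}|)$. The support $I$ of $w$ is a final segment of the indices. Separating its first index gives $|a_I|^2\le1+4$, which proves the norm bound.

For a second input $\tilde q$, we may assume $\tilde I\subseteq I$. We have $|w_i-\tilde w_i|\le|q-\tilde q|$ and
$$
a_iw_i-\tilde a_i\tilde w_i=a_i(w_i-\tilde w_i)+(a_i-\tilde a_i)\tilde w_i .
$$
The first term vanishes outside $I$, so the Lipschitz constant is at most $(\sqrt5+1)/4<1$.

Finally, let $i^*\ge i$ be the largest index with $|q_{\ge i^*}|\ge1$. Then $w_j=1$ for $j\ge i^*$, and $|a_{\ge i^*}|\ge1$. ∎

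The second rule reduces a search over $T+1$ levels to a search over $h+1$ indices. Call an integer *interior* to a distribution if it lies between the least and greatest points of its support, inclusive. Let $d(p,\tilde p)=\max_I|p(I)-\tilde p(I)|$, where $I$ ranges over intervals.

**Lemma 2.** *To each distribution $p$ on $\{0,\dots,T\}$ one can assign a distribution $\hat p$ on $\{0,\dots,T_R\}$ and a matrix $K(p)\in[0,1]^{\{0,\dots,T_R\}\times\{0,\dots,T\}}$ such that:*

1. *Each row has at most $4^R$ nonzero entries, all in columns interior to $p$.*
2. *Each row whose index is interior to $\hat p$ contains a $1$.*
3. *With respect to $d$, the map $p\mapsto\hat p$ is $8^R$-Lipschitz and each entry of $K$ is $2\cdot8^R$-Lipschitz.*

*Proof.* First let $R=1$, and pad the domain to $2^{T_1}$ points. Let $m_j$ be the largest mass of a dyadic interval of depth $j$. Then $m_0=1$ and $m_j$ is nonincreasing, so
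$$
\hat p(\ge j)=\mathrm{clip}(4m_j-5/2)
$$
defines a distribution.

The *markers* of a dyadic interval are the endpoints of its two halves, or its only point if it is a singleton. Set
$$
K_{je}=\max_I\ \mathrm{clip}\big(\min\{8p(I)-4,\ 16p(\le e),\ 16p(\ge e)\}\big).
$$
Here $I$ ranges over the depth-$j$ intervals with marker $e$, and an empty maximum is $0$. At most one interval of each depth has mass above $1/2$, which gives property 1. Property 3 follows from the formulas, since the mass of an interval is a difference of two tail masses.

For property 2, let $j$ be interior to $\hat p$. Then some depth-$j$ interval $I$ has mass above $5/8$. If $I=\{e\}$, then $K_{je}=1$. Otherwise $\hat p(\ge j+1)<1$ gives $m_{j+1}<7/8$, so the heavier half of $I$ has mass in $(5/16,7/8)$. More than $1/16$ of the total mass lies strictly to one side of that half. Its endpoint $e$ on that side has $K_{je}=1$.

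To pass from $R$ to $R+1$, apply the case $R=1$ to $\hat p$. This gives the new distribution and a matrix $K'$. The matrix with entries $\max_i\min\{K'_{ji},K_{ie}\}$ has the three properties. ∎

For nonnegative $q$, define $(K\odot q)_e=(\sum_jK_{je}^2q_j^2)^{1/2}$. This vector is supported on points interior to $p$. By property 2, $|K\odot q|\ge|q_J|$, where $J$ is the set of points interior to $\hat p$. For $|\tilde q|\le1$, the triangle inequality and property 1 give
$$
|K\odot q-\tilde K\odot\tilde q|\le\Big(\sum_{j,e}(K_{je}q_j-\tilde K_{je}\tilde q_j)^2\Big)^{1/2}
\le2^R|q-\tilde q|+2^{R+1}\max_{j,e}|K_{je}-\tilde K_{je}|. \tag{2}
$$

### A.2 The counter

A *register* is a nonnegative vector $(y^L,y^S)$ of norm at most $1$. Its *level part* $y^L$ is indexed by $\{0,\dots,T\}$ and its *search part* $y^S$ by $\{0,\dots,h\}$. It has *height at most $j$* if $y^L_{>j}=0$. The shift $\sigma$ moves the level part up one index, dropping its last entry, and fixes the search part.

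Arrange $MB$ *stages* into $M$ consecutive *groups*. Each group carries a copy of $H$ in topological order, with edges written $s\to k$. Given registers $y=(y_1,\dots,y_{MB})$, define, for each group $g$ and $1\le i\le T$,
$$
z_{g,i}=\mathrm{clip}\Big(\frac{16}{\kappa B}\sum_{k\in g}|(y_k^L)_{\ge i}|\Big),\qquad
p_g(\ge i)=\mathrm{clip}\Big(2\max_{s<g}\frac1{g-s}\sum_{j=s}^{g-1}z_{j,i}\Big).
$$
Both are nonincreasing in $i$. Hence $p_g$ is a distribution on $\{0,\dots,T\}$, with $p_1$ concentrated at $0$.

For a stage $k$ in group $g$, set
$$
q_{k,0}=1,\qquad q_{k,j}=16\,\hat p_g(\ge j)\sum_{s\to k}y^S_{s,j-1}\quad(1\le j\le h),
$$
$$
\Gamma_k^S=\mathrm{Top}(q_k),\qquad
\Gamma_k^L=\mathrm{Top}\Big(16\,K(p_g)\odot\Gamma_k^S+16\sum_{s\to k}y_s^L\Big).
$$
By Lemma 1, $\Gamma_k(y)=(\Gamma_k^L,\Gamma_k^S)$ is a register. It depends only on $y_1,\dots,y_{k-1}$.

**Lemma 3.** *The map $\Gamma$ has the following properties.*

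1. *It is $L$-Lipschitz in the Euclidean norm, where $L=C_1^R$ for an absolute constant $C_1>1$.*
2. *If every $y_k$ has height at most $j$, so does every $\Gamma_k(y)$.*
3. *Let $b\ge1$ and $n+b\le T$, and suppose every $y_k$ has height at most $n$. Call stage $k$* faithful *if $|y_k-\sigma^b\Gamma_k(y)|\le1/16$. Then at least $\kappa B(M-n/b)/4$ stages are unfaithful.*

*Proof of 1.* For inputs $y$ and $\tilde y$, let $\xi_g^2=\frac1B\sum_{k\in g}|y_k-\tilde y_k|^2$. Then $|z_{g,i}-\tilde z_{g,i}|\le16\xi_g/\kappa$ for all $i$, so $d(p_g,\tilde p_g)\le64\xi_g^*/\kappa$. Lemmas 1 and 2 and inequality (2) give, for $k\in g$,
$$
|\Gamma_k(y)-\Gamma_k(\tilde y)|\le2^{O(R)}\Big(\xi_g^*+\sum_{s\to k}|y_s-\tilde y_s|\Big).
$$
Square and sum over $k$. By Fact 1, $B\sum_g(\xi_g^*)^2\le4|y-\tilde y|^2$. By the degree bound, $\sum_k(\sum_{s\to k}|y_s-\tilde y_s|)^2\le\Delta^2|y-\tilde y|^2$.

*Proof of 2.* Each $p_g$ is supported in $[0,j]$. Hence so is the argument of $\mathrm{Top}$ in $\Gamma_k^L$.

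*Proof of 3.* Let $i_g=\min\mathrm{supp}\,p_g$. We argue first along paths, then within groups, and then across groups.

*Paths.* Let $k_0\to\cdots\to k_h$ be a path of faithful stages in group $g$. We claim that
$$
|(y^L_{k_h})_{\ge i_g+b}|\ge1/8. \tag{3}
$$
Let $j^-=\min\mathrm{supp}\,\hat p_g$, and call a stage $k$ *successful* if $|(\Gamma_k^S)_{\ge j^-}|\ge1/8$. We show by induction that if $k_0,\dots,k_{i-1}$ are all unsuccessful, then $|(\Gamma^S_{k_i})_{\ge i}|\ge1/4$.

For $i=0$ this follows from $q_{k_0,0}=1$. Suppose it holds for $i<h$ and $k_i$ is unsuccessful. Then $|(\Gamma^S_{k_i})_{[i,j^-)}|\ge1/8$, and faithfulness gives $|(y^S_{k_i})_{[i,j^-)}|\ge1/16$. Since $\hat p_g(\ge j)=1$ for $j\le j^-$, we get $|(q_{k_{i+1}})_{\ge i+1}|\ge1$. Lemma 1 completes the induction.

Taking $i=j^-\le h$ shows that some stage $k$ on the path is successful. The vector $\Gamma_k^S$ vanishes above $\max\mathrm{supp}\,\hat p_g$. Therefore $K(p_g)\odot\Gamma_k^S$ has norm at least $1/8$, and it is supported in $[i_g,T]$. Lemma 1 gives $|(\Gamma_k^L)_{\ge i_g}|\ge1/4$.

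By part 2, the shift $\sigma^b$ drops no nonzero entry of $\Gamma_k^L$, so faithfulness gives $|(y_k^L)_{\ge i_g+b}|\ge1/8$. The term $16y_k^L$ now forces the same two bounds at the next stage of the path. Continuing along the path proves (3).

*Groups.* Call a group *good* if it has at most $\kappa B/2$ unfaithful stages, and *bad* otherwise. In a good group, more than $\kappa B/2$ stages end a faithful path with $h+1$ vertices. If not, deleting those stages and the unfaithful ones would contradict the choice of $H$. By (3), a good group has $z_{g,i_g+b}=1$. Its *level* $a_g=\max\{i:z_{g,i}=1\}$ therefore satisfies
$$
i_g+b\le a_g\le n. \tag{4}
$$

*Across groups.* Call a group $s$ a *leader* if every interval $[s,g]$ contains more good groups than bad ones. A leader is good. We claim that $a_g\ge a_s+b$ for every leader $s$ and every good $g>s$. Indeed, by induction on $g$, more than half of the groups $j\in[s,g-1]$ have $z_{j,a_s}=1$. Thus $p_g(\ge a_s)=1$, so $i_g\ge a_s$, and (4) proves the claim. Consequently there are at most $n/b$ leaders.

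Let $U$ be the number of bad groups. Consider the walk from $0$ that steps up at good groups and down at bad ones. It ends at $M-2U$. For each integer $v$ with $0\le v<M-2U$, the group following its last visit to $v$ is a leader. Hence $M-2U\le n/b$. Each bad group has more than $\kappa B/2$ unfaithful stages, which proves part 3. ∎

### A.3 Reducing the sensitivity to $\beta$

We scale the counter's output down by a factor of at least $L$, and then amplify it over $b$ time steps. Let $\rho=\min\{\beta,2\}$, and let $b$ be the least integer with $\rho^{b-1}\ge L$. Put
$$
\gamma=\rho^{1-b}\in\Big[\frac1{2L},\frac1L\Big],\qquad
\delta=\frac{\gamma}{32\,b\sqrt T},\qquad
M=\Big\lfloor\frac T{Bb}\Big\rfloor .
$$
Since $\log\rho\ge\tau/2$, we have $b=O(R/\tau)$. For large enough $C$, the hypotheses of Theorem 1 give $b\le n\le T/(4B)$. In particular,
$$
n+b\le T,\qquad M-n/b\ge T/(4Bb).
$$

Let $u_1,\dots,u_T$ be a uniformly random orthonormal family in $\mathbb R^D$, where $D=T+\lceil2\delta^{-2}\log(2T^3)\rceil$. Each $\mathcal X_t$ is the unit ball of $\mathbb R^D\times\mathbb R^{h+1}$, and $\Pi$ is the projection onto it. Define the write and read maps
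$$
\mathsf W(y)=\Big(\sum_{i=1}^Ty_i^Lu_i,\ y^S\Big),\qquad
\mathsf R(v,v')=\Big(\big((\langle u_i,v\rangle-\delta)_+\big)_{i=0}^T,\ v'_+\Big),
$$
where $u_0=0$. Both are $1$-Lipschitz and vanish at $0$. For a register with $y_0^L=0$,
$$
|\mathsf R\mathsf W(y)-y|\le\delta\sqrt T. \tag{5}
$$

Given $x\in\mathcal X$, let $y_k=\mathsf R(x_{kb})$. For $t=(k-1)b+l$ with $k\le MB$ and $1\le l\le b$, define
$$
\theta_t(x)=\begin{cases}
\gamma\,\mathsf W\sigma\Gamma_k(y),&l=1,\\[2pt]
\Pi\big(\rho\,\mathsf W\sigma\mathsf R(x_{t-1})\big),&l\ge2.
\end{cases}
$$
Set $\theta_t=0$ for $t>MBb$.

Each $\theta_t$ takes values in $\mathcal X_t$ and depends only on earlier components. The steps with $l=1$ read only the components $x_{kb}$, with joint Lipschitz constant $\gamma L\le1$. Every other component is read by at most one step, with constant $\rho$. So $\theta$ is $\rho$-Lipschitz. The bifunction $f_x(x')=\frac12\|x'-\theta(x)\|^2$ is therefore causal and $(1,\beta)$-regular, its per-step gradients are at most $2$, and
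$$
\mathrm{gap}(x)=\frac1{2T}\sum_t|x_t-\theta_t(x)|^2 .
$$

Call $x$ *$j$-blind* if every $\mathsf R(x_t)$ has height at most $j$.

**Lemma 4.** *Every $n$-blind $x$ has $\mathrm{gap}(x)\ge\varepsilon_0$.*

*Proof.* Fix a stage $k$, and let $e_l=|x_t-\theta_t(x)|$ for $t=(k-1)b+l$. The vectors $v_l=\gamma\rho^{l-1}\mathsf W\sigma^l\Gamma_k(y)$ lie in the unit ball for $l\le b$. Put
$$
F_l=|x_{(k-1)b+l}-v_l|+\delta\sqrt T .
$$
Then $F_1=e_1+\delta\sqrt T$, and (5) gives $F_{l+1}\le e_{l+1}+\delta\sqrt T+\rho F_l$. Since $v_b=\mathsf W\sigma^b\Gamma_k(y)$, another use of (5) yields
$$
|y_k-\sigma^b\Gamma_k(y)|\le F_b\le\frac1\gamma\sum_{l=1}^be_l+\frac1{32}.
$$
An unfaithful stage therefore has $\sum_le_l\ge\gamma/32$, and so $\sum_le_l^2\ge\gamma^2/(2^{10}b)$. By Lemma 3 there are at least $\kappa T/(16b)$ such stages. Hence, for large enough $C$,
$$
\mathrm{gap}(x)\ge\frac{\kappa\gamma^2}{2^{15}b^2}\ge C^{-R}\tau^2 . \qquad ∎
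$$

### A.4 One level per round

Define $\theta^{[j]}$ by the same formulas as $\theta$, but with the level entries of $\mathsf R$ above $j$ replaced by zero. It agrees with $\theta$ at $j$-blind points. By part 2 of Lemma 3, it depends only on $u_1,\dots,u_{j+1}$.

Fix the learner's random seed. Observing $l_r$ is equivalent to observing $\theta(x^r)$. Consider an auxiliary run in which round $r$ is answered with $\theta^{[r-1]}(x^r)$ instead. In that run, $x^r$ is a function of $u_1,\dots,u_{r-1}$.

Given these vectors, each $u_i$ with $i\ge r$ is uniform on the unit sphere of a subspace of dimension at least $D-T$. By the spherical cap bound [18, Lemma 2.2], its inner product with a fixed vector of norm at most $1$ exceeds $\delta$ with probability at most
$$
e^{-(D-T)\delta^2/2}\le\frac1{2T^3}.
$$
Take a union bound over $r\le n+1\le T$, $t\le T$ and $r\le i\le T$. With probability at least $1/2$, every $x^r$ with $r\le n+1$ is $(r-1)$-blind. On this event the auxiliary run and the true run coincide, by induction on $r$. Lemma 4 then proves Theorem 1. ∎

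## Appendix B: Proof of Theorem 2

For $\beta>2$, forward training has regret at most $2\min\{N,T\}$, and $\tau>1/2$. A problem with $\beta<1$ is also $(1,1)$-regular. So assume $1\le\beta\le2$ and use (1).

By induction, $x_t^{n+1}=x_t^\star$ for $t\le n$. Thus the gap is zero from round $T+1$ on.

Let $P_n$ be the projection onto the components $t>n$, and let $s_n=\|x^{n+1}-x^n\|$. The optimality condition for (1) is
$$
\big\langle\nabla f_{x^n}(x^{n+1})+\lambda_nP_n(x^{n+1}-x^1),\ y-x^{n+1}\big\rangle\ge0\qquad\forall y\in\mathcal X. \tag{6}
$$
For $n\ge2$, add (6) with $y=x^n$ to the preceding round's condition with $y=x^{n+1}$. The difference $x^{n+1}-x^n$ is fixed by $P_{n-1}$, so regularity gives
$$
\begin{aligned}
(1+\lambda_{n-1})s_n&\le\beta s_{n-1}+\big\|(\lambda_{n-1}P_{n-1}-\lambda_nP_n)(x^{n+1}-x^1)\big\|\\
&\le\beta s_{n-1}+4(\lambda_{n-1}-\lambda_n)+4\lambda_n/\sqrt T .
\end{aligned}
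$$
Dividing by $\beta$ and using $1/\beta=1-\tau$, we obtain
$$
\Big(1+\tau+\frac2{n-1}\Big)s_n\le s_{n-1}+\frac8{n(n-1)}+\frac{8(\tau+1/n)}{\sqrt T}.
$$
Since $s_1\le4$, induction gives $s_n\le8/n+8/\sqrt T$.

Finally, (6) and regularity imply, for every $y$,
$$
f_{x^{n+1}}(x^{n+1})-f_{x^{n+1}}(y)\le(\beta s_n+4\lambda_n)\|y-x^{n+1}\|-\tfrac12\|y-x^{n+1}\|^2 .
$$
Therefore
$$
\mathrm{gap}(x^{n+1})\le\tfrac12(\beta s_n+4\lambda_n)^2=O\Big(\frac1{n^2}+\frac1T+\tau^2\Big).
$$
Summing over $n<\min\{N,T\}$ and adding $\mathrm{gap}(x^1)\le2$ completes the proof. ∎
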